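# A Convergence Proof for Implicit Quantum Lyapunov Control Based on a Damped Average Value

Claude

*Autonomous unpublished manuscript*

*Abstract*—A short proof is given of the convergence theorem of Cong, Meng and Kuang for implicit Lyapunov control of finite-level closed quantum systems. The feedback is continuous, the implicit perturbation has small gain, and the designed observable commutes with the perturbed Hamiltonian. At the limiting value of the perturbation, the transition frequencies are assumed distinct, all levels directly coupled, and the spectrum of the observable simple. Then the density matrix, pure or mixed, converges to a stationary state, which need not be the target. The proof approximates each off-diagonal element by an average value obeying a damped scalar linear equation. It uses no invariance principle, Barbalat lemma, Vandermonde matrix or linear independence of exponentials.

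## I. INTRODUCTION

Lyapunov methods have been used for over twenty years to compute control fields for closed quantum systems [1]-[4]. A common choice of Lyapunov function is the average value of a designed Hermitian operator, called an imaginary mechanical quantity. Its convergence theory requires distinct transition frequencies and a direct coupling between every two levels. Systems lacking one of these properties are called degenerate. Beauchard, Coron, Mirrahimi and Rouchon [5] treated degeneracy by adding to the control a perturbation defined implicitly by the state, and Zhao et al. [6] developed this idea. Cong, Meng and Kuang [7] extended it to several controls and to mixed states (see also [8]). Their main result [7, Theorems 1 and 3] says that, under four conditions recalled below, every trajectory approaches the set of states that are stationary for their own perturbed Hamiltonian.

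The established proof has three stages. LaSalle's principle reduces the problem to an invariant set. The motion on that set is solved. Finally, the coefficients of a vanishing exponential sum are separated, by linear independence or by a Vandermonde matrix [4], [7], [8]. In related settings LaSalle's principle has been replaced by Barbalat's lemma [9], or by the construction of a strict Lyapunov function [10], [11].

This paper replaces the three stages by one scalar estimate along the given trajectory. It contains the following results: i) Theorems 1 and 3 of [7] are proved by a single argument. Three of their four conditions are needed only at the limiting value of the perturbation, and the density matrix converges to one point. ii) Systems that are degenerate when the perturbation vanishes are also covered, if the observable follows the design rule of [7] and the initial state is unitarily equivalent to the target. iii) An example shows that these hypotheses do not give convergence to the target from every initial state, a further assertion that is argued informally in [7].

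## II. SCHRÖDINGER EQUATION CASE

Let $H_0,\dots,H_r$ be Hermitian $N\times N$ matrices. The $k$-th control consists of a real constant $\eta_k$, a feedback $v_k$ and, for $k$ in a fixed index set $J$, a perturbation $\gamma\in[0,\gamma^*]$. The system is

$$i|\dot\psi\rangle=H|\psi\rangle,\qquad H=A_\gamma+\sum_{k=1}^r v_kH_k,\qquad A_\gamma=H_0+\sum_{k=1}^r\eta_kH_k+\gamma\sum_{k\in J}H_k. \tag{1}$$

We work with $\rho=|\psi\rangle\langle\psi|$ and the target $\rho_f=|\psi_f\rangle\langle\psi_f|$. Their rank is used only in the last sentence of the proof of Theorem 1, so the same argument will serve in Section III.

For any matrix $X$, Hermitian or not, put $\langle X\rangle=\operatorname{tr}(X\rho)$. With $\|\cdot\|$ the operator norm, the equation $i\dot\rho=[H,\rho]$ gives

$$|\langle X\rangle|\le\|X\|,\qquad \operatorname{tr}(X\dot\rho)=\langle i[H,X]\rangle. \tag{2}$$

We first define $\gamma$. The imaginary mechanical quantity is a Hermitian matrix $P_\gamma$, Lipschitz in $\gamma$ with constant $C$. Let $\theta:\mathbb R\to[0,\gamma^*]$ be Lipschitz with constant $L$, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Throughout, we assume

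$$q:=2LC<1. \tag{3}$$

The smooth data of [7] meet these requirements once $\theta$ is extended by zero to negative arguments, because the bound $|\theta'|<1/(2+2C)$ is imposed there. As in [5], the perturbation comes from a fixed point.

**Lemma 1:** For every density matrix $\rho$, exactly one real number $W=W(\rho)$ satisfies

$$W=\operatorname{tr}\big(P_{\theta(W)}(\rho-\rho_f)\big). \tag{4}$$

The function $W$ is Lipschitz, and hence bounded.

**Proof:** Since $|\operatorname{tr}(X(\rho-\rho_f))|\le2\|X\|$, the right side of (4), as a function of $W$, is a contraction of $\mathbb R$ with constant $q$. Subtracting the equations for two states gives $(1-q)|W(\rho)-W(\sigma)|\le\max_\gamma\|P_\gamma\|\cdot\operatorname{tr}|\rho-\sigma|$. □

Thus $\gamma(\rho):=\theta(W(\rho))$ is the unique solution of $\gamma=\theta(\operatorname{tr}(P_\gamma\rho)-\operatorname{tr}(P_\gamma\rho_f))$, which is the equation defining the perturbation in [7].

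Next we define the feedback:

$$v_k=g_k(y_k),\qquad y_k=\langle i[P_\gamma,H_k]\rangle, \tag{5}$$

where $g_k$ is continuous and $s\,g_k(s)>0$ for $s\ne0$. The closed loop is a continuous vector field tangent to a compact unitary orbit, so solutions exist for all $t\ge0$. A trajectory means any such solution.

**Remark 1:** The laws (9) and (20) of [7] are the cases $g_k(s)=-K_kf_k(-s)$ and $g_k(s)=K_kf_k(s)$. Continuity of $f_k$ is tacit there, where it is needed to apply LaSalle's principle.

To state the conditions of [7] at a given $\gamma$, write all matrices in an orthonormal eigenbasis $|\phi_a\rangle$ of $A_\gamma$, with eigenvalues $\lambda_a$, and put $\omega_{ab}=\lambda_a-\lambda_b$. The conditions are:

i) the numbers $\omega_{ab}$, for ordered pairs $a\ne b$, are distinct;

ii) for each $a\ne b$, some $k$ has $(H_k)_{ab}\ne0$;

iii) $[P_\gamma,A_\gamma]=0$;

iv) the diagonal elements of $P_\gamma$ are distinct.

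**Lemma 2:** Suppose iii) holds for all $\gamma$, and put $D=\sum_k v_ky_k\ge0$. Along every trajectory, $W$ is nonincreasing, $\gamma(t)$ has a limit $\bar\gamma$, and $\int_0^\infty D\,dt<\infty$.

**Proof:** By (2) and iii), $\operatorname{tr}(P_\gamma\dot\rho)=-D$. Both $W$ and $P_\gamma$ are Lipschitz in $t$, so differentiating (4) gives, almost everywhere,

$$|\dot W+D|=\Big|\operatorname{tr}\Big(\frac{dP_\gamma}{dt}(\rho-\rho_f)\Big)\Big|\le q|\dot W|.$$

As $D\ge0$ and $q<1$, this forces $\dot W\le0$ and $D\le-2\dot W$. All three assertions follow, because $W$ is bounded and $\gamma=\theta(W)$. □

**Theorem 1:** Let system (1) be controlled by (4) and (5), and suppose iii) holds for all $\gamma$. If i), ii) and iv) hold at the limit $\bar\gamma$ of a trajectory, then $|\psi(t)\rangle$ converges, up to a time-dependent phase, to one point of

$$E_1=\big\{|\psi\rangle:\ |\psi\rangle\text{ is a unit eigenvector of }A_{\gamma(|\psi\rangle\langle\psi|)}\big\}.$$

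In particular, if i)-iv) hold for all $\gamma$, every trajectory approaches $E_1$.

**Proof:**

Work in the eigenbasis of $A=A_{\bar\gamma}$. By i), $\omega_{ab}\ne\omega_{ba}$ for $a\ne b$, so $A$ has simple spectrum. By iii), $P_{\bar\gamma}$ is then diagonal, say $\operatorname{diag}(p_1,\dots,p_N)$. Fix $l\ne m$ and put $\omega=\omega_{lm}$. By ii) and iv), we can choose $k$ such that $B=i[P_{\bar\gamma},H_k]$ has

$$B_{lm}=i(p_l-p_m)(H_k)_{lm}\ne0.$$

For $\varepsilon>0$, define a constant matrix $X$ by

$$X_{ab}=\frac{\varepsilon B_{ab}}{\varepsilon+i(\omega_{ab}-\omega)},\qquad\text{so that}\qquad i[A,X]=(i\omega-\varepsilon)X+\varepsilon B. \tag{6}$$

By (2), its average value $z=\langle X\rangle$ obeys the damped equation

$$\dot z=(i\omega-\varepsilon)z+h,\qquad h=\varepsilon\langle B\rangle+\langle i[H-A,X]\rangle. \tag{7}$$

The forcing $h$ is bounded. Since $\gamma\to\bar\gamma$, we have $\langle B\rangle=y_k+o(1)$ and $H-A=\sum_jv_jH_j+o(1)$. The $y_j$ are bounded, so by (5) all $y_j$ and $v_j$ are small when $D$ is small. Hence there is $d>0$ such that, at all large times, $D\le d$ implies $|h|\le\varepsilon^2$. With $M=\sup|h|/d$, we get $|h|\le\varepsilon^2+MD$ at all large times. Solving (7) from a large time $T$ gives

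$$|z(t)|\le e^{-\varepsilon(t-T)}|z(T)|+\varepsilon+M\int_T^\infty D\,ds\qquad(t\ge T).$$

Let $t\to\infty$ and then $T\to\infty$. By Lemma 2, $\limsup|z|\le\varepsilon$, and so by (2)

$$|B_{lm}|\,\limsup_{t\to\infty}|\rho_{ml}(t)|\le\varepsilon+\big\|X-B_{lm}|\phi_l\rangle\langle\phi_m|\big\|. \tag{8}$$

Now let $\varepsilon\to0$. In (6), $X_{lm}=B_{lm}$, while every other element tends to zero because its frequency $\omega_{ab}$ differs from $\omega$. The right side of (8) therefore tends to zero, which proves $\rho_{ml}(t)\to0$.

Thus $\rho(t)$ approaches the set of diagonal matrices having the spectrum of $\rho(0)$. This set is finite and $\rho(t)$ is continuous, so $\rho(t)$ converges to one of its points, $\rho_\infty$. By Lemma 1, $\gamma(\rho_\infty)=\bar\gamma$. We have shown

$$\rho(t)\to\rho_\infty,\qquad[\rho_\infty,A_{\gamma(\rho_\infty)}]=0. \tag{9}$$

For a pure state, $\rho_\infty=|\phi_n\rangle\langle\phi_n|$ for some $n$, so $|\phi_n\rangle\in E_1$ and $|\langle\phi_n|\psi(t)\rangle|\to1$. □

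**Remark 2:** Equation (7) is a resonator of bandwidth $\varepsilon$ tuned to one transition, as in lock-in detection. The limit $\varepsilon\to0$ in (6) is the classical recovery of a spectral projection from a resolvent, that is, the Abel form of the mean ergodic theorem. Integrability of the dissipation is also a standard tool (see, e.g., [12]). Auxiliary observers appear in [11], and convergence of filtered signals in [13]. What is contributed here is the use of the matrix (6), which makes it unnecessary to study an invariant set, or even to prove first that the feedback tends to zero.

## III. LIOUVILLE EQUATION CASE

Now let $\rho$ and $\rho_f$ be arbitrary density matrices, and consider

$$i\dot\rho=\Big[A_\gamma+\sum_{k=1}^r v_kH_k,\ \rho\Big] \tag{10}$$

with $\gamma$ and $v_k$ as in Section II.

**Theorem 2:** Suppose iii) holds for all $\gamma$. If i), ii) and iv) hold at the limit $\bar\gamma$ of a trajectory of (10), then $\rho(t)$ converges to one point of

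$$E_2=\{\rho:\ [\rho,A_{\gamma(\rho)}]=0\},$$

and this point is diagonal in the eigenbasis of $A_{\bar\gamma}$. In particular, if i)-iv) hold for all $\gamma$, every trajectory approaches $E_2$.

**Proof:** Lemmas 1 and 2 and the derivation of (9) made no use of the rank of $\rho$ or $\rho_f$. □

This completes the proof of [7, Theorems 1 and 3].

In a degenerate system, i) or ii) fails at $\gamma=0$, so the possibility $\bar\gamma=0$ needs separate attention. It is settled by the design rule of [7, Remark 2 and Theorem 4], under which, in some orthonormal basis,

$$P_0=\operatorname{diag}(p_1,\dots,p_N),\quad p_1<\dots<p_N,\qquad \rho_f=\operatorname{diag}(w_1,\dots,w_N),\quad w_1\ge\dots\ge w_N. \tag{11}$$

Let $\mathcal O$ be the set of states unitarily equivalent to $\rho_f$. For a pure target, this is the set of all pure states.

**Theorem 3:** Suppose (11) holds, iii) holds for all $\gamma$, and i), ii) and iv) hold for $0<\gamma\le\gamma^*$. Then every trajectory starting in $\mathcal O$ converges to one point of $E_2$. That point is $\rho_f$ if and only if $\bar\gamma=0$.

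**Proof:**

We first show, by the classical rearrangement argument, that $\rho_f$ is the only minimizer of $\operatorname{tr}(P_0\sigma)$ on the compact set $\mathcal O$. Let $\sigma$ be a minimizer. Differentiating along $e^{-isK}\sigma e^{isK}$ gives $\operatorname{tr}(K\,i[P_0,\sigma])=0$ for every Hermitian $K$. So $\sigma$ commutes with $P_0$ and is diagonal. Its diagonal is nonincreasing, since exchanging an increasing pair would lower the trace. Hence $\sigma=\rho_f$.

If $\sigma\in\mathcal O$ and $\gamma(\sigma)=0$, then (4) gives $\operatorname{tr}(P_0(\sigma-\rho_f))=W(\sigma)\le0$, so $\sigma=\rho_f$. Conversely, $W(\rho_f)=0$. Thus $\rho_f$ is the only zero of $\gamma$ on $\mathcal O$.

If $\bar\gamma>0$, Theorem 2 applies, and the limit differs from $\rho_f$. If $\bar\gamma=0$, every accumulation point of $\rho(t)$ is a zero of $\gamma$ on $\mathcal O$, so $\rho(t)\to\rho_f$. Finally, $\rho_f\in E_2$, because $A_0$ commutes with $P_0$ and is therefore diagonal in the basis of (11). □

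**Remark 3:** Suppose in addition that the eigenvalues of $P_\gamma$ do not depend on $\gamma$, as in [7, (14)]. Then $P_\gamma$ is unitarily equivalent to $P_0$, so the minimizing property gives $\operatorname{tr}(P_\gamma\rho_f)\ge\operatorname{tr}(P_0\rho_f)$. For $V(\sigma)=\operatorname{tr}(P_{\gamma(\sigma)}\sigma)$ and any $\sigma\in\mathcal O\setminus\{\rho_f\}$, it follows that $V(\sigma)-V(\rho_f)\ge W(\sigma)>0$. This is the inequality of [7, Theorems 2 and 4] for the design (11).

## IV. A TWO-LEVEL EXAMPLE

Take $c\ge0$ and

$$H_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad H_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad H_0=cH_1,\qquad P_\gamma=\begin{bmatrix}1&0\\0&2\end{bmatrix}.$$

Let $\eta_k=0$, $J=\{1\}$, $g_k(s)=s$ and $|\psi_f\rangle=(1,0)^T$. Then $A_\gamma=(c+\gamma)H_1$ and $W=|\psi_2|^2$. For $c>0$, conditions i)-iv) hold for all $\gamma$. For $c=0$, the system is degenerate and they hold for $\gamma>0$.

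Theorem 3 applies in both cases, and the only pure states in $E_2$ are the target and $(0,1)^T$. Since $W$ is nonincreasing, every initial state with $|\psi_2|<1$ converges to the target, up to phase.

The state $(0,1)^T$, however, has $v_1=v_2=0$ and is an eigenvector of $A_\gamma$ for every $\gamma$. It remains stationary however $\gamma$ is varied. The discussion following the convergence theorems in [7] proposes to reach the target from every initial state by lowering $\gamma$ slightly whenever the feedback stalls. The example shows that this assertion needs further hypotheses.

## V. CONCLUSION

The convergence theorem of [7] follows from the integrability of the dissipation and the damped scalar equation (7), for pure and mixed states at once. Besides continuous feedback, the gain bound (3) and the commutation condition, the argument needs the spectral and coupling conditions only at the limiting perturbation. It then yields a single stationary limit. Under the hypotheses of Theorem 3, this limit is the target exactly when the perturbation tends to zero.
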